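\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hold}{\Sigma_0(\beta,L)}
\newcommand{\da}{^{(\alpha)}}
\newcommand{\ind}[1]{\mathbf{I}\{#1\}}

\begin{document}
\title{The exact gain from sequential designs in gradient-free minimization under indirect observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noisy gradient-free minimization of a $\beta$-H\"older function on the $d$-dimensional cube, or of one of its partial derivatives of order $k$, when each query returns the integral of the function over an $m$-dimensional plane. The case $m=0$ is that of point evaluations, and $m\ge1$ is tomography. We find the minimax sample size at high confidence, including the exact asymptotic constant, for sequential and for passive designs. Their ratio tends to $m/d$ for all $\beta$ and $k$, and two batches of queries achieve it. For example, a sequential choice of X-rays divides the required number of measurements by exactly two in the plane and by exactly three in space. For every $m\ge1$, the minimax simple regret under sequential designs is of order $(\log(T)/T)^{(\beta-k)/(2\beta+d+m)}$. The logarithm is thus unavoidable, in contrast to the case $m=0$. The lower bound rests on a new Fano type inequality for adaptive linear measurements, in which the number of hypotheses is replaced by the number of hypotheses that one query involves.
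\end{abstract}

\section{Introduction}

Fix integers $0\le m<d$, and let $f:\real^d\to\real$ be an unknown $\beta$-H\"older function that vanishes outside $\Omega=[0,1]^d$. In round $i\in\{1,\dots,T\}$, the learner selects an affine plane $P_i$ of dimension $m$ and receives
\begin{equation}\label{model}
Y_i=\Rad f(P_i)+\xi_i,\qquad \Rad f(P):=\int_P f .
\end{equation}
The integral is taken with respect to the Lebesgue measure on $P$, and the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The goal is to output a point $\hat z_T\in\Omega$ with small regret
\[
\Delta_f(\hat z_T):=f\da(\hat z_T)-\min_{x\in\Omega}f\da(x),
\]
where $f\da$ is a given partial derivative of order $k<\beta$. For $m=0$, the planes are points and \eqref{model} is the usual model of gradient-free stochastic optimization. For $m=1$ it is X-ray tomography, and for $m=d-1$ the operator $\Rad$ is the Radon transform. Up to a change of sign, the task is then to locate the densest spot of an object ($k=0$) or its sharpest edge in a given direction ($k=1$).

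A design is \emph{sequential} if $P_i$ may depend on the earlier responses, and \emph{passive} otherwise. We ask how many queries a sequential design saves when nothing but smoothness is known about $f$.

For $m=k=0$, the minimax rate up to logarithmic factors is given in \cite{wang}. Paquier, Tsybakov, Portier and Kalan \cite{paquier} considered $m=0$ and general $k$, and asked for the exact logarithmic factor. They proved that a passive design attains the rate $(\log(T)/T)^{(\beta-k)/(2\beta+d)}$. They also stated a matching lower bound for sequential designs, and concluded that such designs bring nothing. Their argument applies Fano's inequality to disjoint bumps $f_1,\dots,f_N$ and uses the bound
\begin{equation}\label{step}
\sum_{j}\Exp_{f_j}\big[f_j^2(X_i)\big]\le\max_x\sum_j f_j^2(x)
\end{equation}
for the query points $X_i$. This is correct when the law of $X_i$ does not depend on $j$, that is, for passive designs. For sequential designs it fails, and so does the stated lower bound. Indeed, let $k=0$ and $\beta\le1$, run the bandit algorithm MOSS (\cite{audibert}, \cite[Theorem 9.1]{lattimore}) on a grid of mesh $h$, and output a query chosen at random. The expected regret is $O(h^\beta+(Th^d)^{-1/2})$, which gives the rate $T^{-\beta/(2\beta+d)}$.

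This leaves the question of when the logarithm does survive sequential sampling. In the literature on adaptive sensing it typically does not. Successive screening removes the logarithm of the number of candidates \cite{evendar,haupt}, and accordingly the general lower bounds of \cite{ariascastro,castro} do not contain it. Limits on the benefit of adaptivity under a restricted set of measurements, in particular Fourier measurements of sparse vectors, are studied in \cite{davenport}. The minimax theory of tomography was developed for passive designs \cite{johnstone,korostelevtsybakov}, including uniform confidence regions and scanning for local features \cite{bissantz,proksch}. Sequential selection of projections has been explored numerically, see for instance \cite{batenburg,burger}. We are not aware of a result that identifies its minimax gain for locating an extremum, even up to a constant factor.

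We obtain the following results.
\begin{itemize}
\item For all $\beta>0$, $0\le k<\beta$ and $1\le m<d$, we find the exact asymptotic number of queries needed to reach regret $\varepsilon$ with high confidence. It equals $m\,T_1(\varepsilon)$ for sequential designs and $d\,T_1(\varepsilon)$ for passive ones, with the same function $T_1$ (Corollary~\ref{cor}). The gain is therefore exactly $d/m$, and it is achieved with two batches. For $m=0$ the gain is unbounded.
\item For $m\ge1$, the minimax simple regret under sequential designs has the order of the passive one, logarithm included. This is the conclusion that \cite{paquier} aimed at, and it holds for every $m$ except $m=0$. The lower bound on the rate extends to curved and weighted transforms (Theorem~\ref{th:general}).
\item We prove a non-asymptotic Fano type inequality for adaptive linear measurements (Theorem~\ref{th:fano}). Suppose that the possible queries are not too numerous, that each is spread over $M$ hypotheses, and that a faint unknown background is present. Then \eqref{step} remains essentially valid until a likelihood ratio reaches $M^{1-o(1)}$. Without the background the inequality is false.
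\end{itemize}

The ratio $m/d$ has a simple explanation. There are about $h^{-d}$ possible positions for a bump of width $h$. A passive design that collects $\gamma\log(1/h)$ nats of information at each position discards all but a fraction $h^{\gamma}$ of them. To leave a single position, it needs $\gamma>d$. A plane passes through about $h^{-m}$ positions. As soon as $\gamma>m$, most planes miss all the survivors, and a second batch can concentrate on the other planes. The main work is to show that no sequential design can exploit its data earlier.

Section~\ref{sec:def} fixes the notation and defines the constant. The procedure and its guarantee are in Section~\ref{sec:upper}, and the lower bounds are in Section~\ref{sec:lower}. The proofs are collected in the appendices.

\section{Definitions and notation}\label{sec:def}

We write $\|\cdot\|$ for the Euclidean norm and $\langle z\rangle=1+\|z\|$. For a multi-index $s$, we set $|s|=s_1+\dots+s_d$ and denote by $g^{(s)}$ the corresponding derivative. Let $\ell$ be the largest integer less than $\beta$, and fix $\alpha$ with $|\alpha|=k\le\ell$. The letters $c,C$ stand for positive constants that do not depend on $T$ or $f$. In an expression $C\eta$ involving a small parameter $\eta$, the constant does not depend on $\eta$ either. All $o(1)$ terms refer to $T\to\infty$ and are uniform in $f$.

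\begin{Definition}[H\"older class]
For $g\in C^\ell(\real^d)$, let
\[
[g]:=\max_{|s|=\ell}\ \sup_{x\ne x'}\frac{|g^{(s)}(x)-g^{(s)}(x')|}{\|x-x'\|^{\beta-\ell}} .
\]
The class $\hold$ consists of the functions $f\in C^\ell(\real^d)$ that vanish outside $\Omega$ and satisfy $[f]\le L$.
\end{Definition}

Each plane has a unique representation $P=E+y$, where $E$ is a linear subspace of dimension $m$ and $y\in E^\perp$. Densities on the set of planes are taken with respect to $dP=dy\,dE$, where $dE$ is the rotation invariant probability measure. The compact set of planes that meet $\Omega$ is denoted by $\cX$.

A sequential strategy chooses $P_i$ as a measurable function of the past observations and of an independent randomization, and does the same for $\hat z_T$. It is passive if $P_1,\dots,P_T$ depend on the randomization only. The parameters $\beta,L,\sigma$ are known. As in \cite{paquier}, the minimax simple and cumulative regrets are
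\[
R_T^S=\inf\sup_{f\in\hold}\Exp_f\,\Delta_f(\hat z_T),\qquad
R_T^*=\inf\sup_{f\in\hold}\sum_{i=1}^T\Exp_f\,\Delta_f(\hat z_i),
\]
where the infima run over sequential strategies and $\hat z_i$ uses the first $i$ observations.

The exact constant is the value of a deterministic extremal problem.

\begin{Definition}[Information constant]\label{def:I}
Let $\cD$ be the set of differences $\phi=g_0-g_1$ of compactly supported functions such that
\[
[g_0]\le1,\qquad[g_1]\le1,\qquad g_1\da(0)\le\min_{\real^d}g_0\da-1 .
\]
Put $q_\phi(E)=\int_{E^\perp}\Rad\phi(E+y)^2\,dy$, and
\[
\cI:=\inf\ \max_{P=E+y\in\cX}\ \sum_{i}q_{\phi_i}(E)\,\Rad\pi_i(P).
\]
The infimum is over finite families $(\phi_i,\pi_i)$, where $\phi_i\in\cD$, the $\pi_i\ge0$ are continuous with compact support in the interior of $\Omega$, and $\sum_i\int\pi_i=1$.
\end{Definition}

In words, an adversary picks at random the shape and the position of a perturbation that lowers the minimum, and the learner replies with the most informative plane. We check in Appendix~\ref{app:kernel} that $0<\cI<\infty$. For $m=k=0$ and $\beta\le1$, we have $\cI=\int(1-\|z\|^\beta)_+^2dz$, the integral that appears in Korostelev's constant for the sup-norm risk \cite{korostelev}. Finally, we set $\kappa=2\beta+d+m$ and, for $\gamma>0$,
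\begin{equation}\label{rate}
h_T(\gamma)=\left(\frac{2\gamma\sigma^2\log T}{\kappa\,\cI L^2\,T}\right)^{1/\kappa},\qquad
\psi_T(\gamma)=L\,h_T(\gamma)^{\beta-k}.
\end{equation}
For $h=h_T(\gamma)$, this normalization means that
\begin{equation}\label{snr}
\frac{TL^2h^\kappa\,\cI}{2\sigma^2}=(\gamma+o(1))\log(1/h).
\end{equation}

\section{Upper bound}\label{sec:upper}

\subsection{Optimal design and kernels}

Let $\omega$ be a positive continuous function of $E$. By the Fourier slice theorem (see, e.g., \cite{natterer}), the unitary Fourier transform of $y\mapsto\Rad\phi(E+y)$ is the restriction of $(2\pi)^{m/2}\hat\phi$ to $E^\perp$. Integration in polar coordinates gives
\[
(2\pi)^m\int\omega(E)\int_{E^\perp}F(u)\,du\,dE=\int_{\real^d}F(u)\lambda_\omega(u)\,du ,
\]
where $\lambda_\omega(u)$ is a constant times $\|u\|^{-m}$ times the average of $\omega$ over the subspaces orthogonal to $u$. Define the mutually dual norms
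\[
\|\phi\|_\omega^2:=\int\lambda_\omega|\hat\phi|^2=\int\omega(E)q_\phi(E)\,dE,\qquad
\|K\|_{\omega,*}^2:=\int|\hat K|^2/\lambda_\omega .
\]
They are equivalent to the norms of the homogeneous Sobolev spaces $\dot H^{-m/2}$ and $\dot H^{m/2}$.

For $K\in C_c^\infty(\real^d)$, let $W_K$ be the function on planes such that $y\mapsto W_K(E+y)$ has Fourier transform $(2\pi)^{m/2}\omega(E)\hat K/\lambda_\omega$ on $E^\perp$. It is real and bounded. By Plancherel's theorem, for every bounded compactly supported $g$,
\begin{equation}\label{filter}
\int W_K\,\Rad g\,dP=\int Kg,\qquad \int\frac{W_K(P)^2}{\omega(E)}\,dP=\|K\|_{\omega,*}^2 .
\end{equation}
Suppose that $P_1,\dots,P_n$ are i.i.d.\ with a density $v$ that is positive on $\cX$, and that $Y_i=\Rad g(P_i)+\xi_i$, where $g$ vanishes outside $\Omega$. It follows from \eqref{filter} that, for any bandwidth $b>0$,
\begin{equation}\label{estim}
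\hat S(x)=\frac1{nb^d}\sum_{i=1}^n\frac{Y_i\,\ind{P_i\in\cX}}{v(P_i)}\,W_K\Big(\frac{P_i-x}{b}\Big)
\quad\text{is unbiased for}\quad S(x)=\int K(z)g(x+bz)\,dz .
\end{equation}

The next proposition provides a design and kernels that match the constant $\cI$. Obtaining kernels from an extremal problem is the optimal recovery approach of \cite{donoho,lepski}. Here it has to be combined with an optimization of the design. We call a pair $(g_0,g_1)$ \emph{$R$-separated} if
\[
[g_0]\le1,\qquad[g_1]\le1,\qquad g_0\da(z)\ge g_1\da(0)+\ind{\|z\|\le R}\quad\text{for all }z\in\real^d .
\]

\begin{Proposition}\label{prop:kernel}
For every $I\in(0,\cI)$, there is a continuous, compactly supported probability density $w$ on the set of planes, positive on $\cX$, with the following property. For each $x\in\Omega$, with $\omega(E)=w(E+x)$, there exist $R>0$ and $K\in C_c^\infty(\real^d)$ such that $\|K\|_{\omega,*}\le1$ and
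\[
\int K\,(g_0-g_1)\ge\sqrt I\qquad\text{for every $R$-separated pair }(g_0,g_1).
\]
\end{Proposition}

The proof is in Appendix~\ref{app:kernel}.

\subsection{Upper bound for the regret}

The procedure depends on a small $\eta>0$, a bandwidth $h$ and an integer $Q$. Take $w$ from Proposition~\ref{prop:kernel} with $I=(1-\eta)\cI$. Divide $\Omega$ into a fixed number of equal cubes, called \emph{regions}, so small that $w(E+x')\le(1+\eta)w(E+x)$ whenever $x,x'$ lie in the same region. To each region attach the $\omega$ and $K$ given by Proposition~\ref{prop:kernel} at its center, and let $R$ be the largest of the radii. Divide the regions into cubic \emph{cells} with side of order $h/\log T$. Fix also $K_0\in C_c^\infty(\real^d)$ with integral one and vanishing moments of orders $1,\dots,\ell$. When \eqref{estim} is used with $K_0$ or its derivatives, we take $\omega\equiv1$. We ignore the rounding of sample sizes.

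\begin{description}
\item[Step 1 (pilot).] Query $\eta T$ planes drawn from $w$. Let $\tilde f$ be the estimator \eqref{estim} with kernel $K_0$ and $b=h$, set to zero outside $\Omega$.
\item[Step 2 (screening).] Query $(1-2\eta)T$ planes drawn from $w$. In each region, estimate $\int K(z)f(x+hz)dz$ by applying \eqref{estim} to the residuals $Y_i-\Rad\tilde f(P_i)$ and adding $\int K(z)\tilde f(x+hz)dz$. The score of a cell is the minimum of this estimate over the cell. Retain the $Q$ cells with the lowest scores in each region. Let $D$ be the set of points of $\Omega$ within distance $Rh$ of a retained cell.
\item[Step 3 (refinement).] Query $\eta T$ planes drawn from $v=(w+\bar w)/2$. Here $\bar w$ is the density of a plane drawn uniformly among those passing within $h\log T$ of the center of a randomly chosen retained cell. Let $\hat F$ be $b^{-k}$ times the estimator \eqref{estim} with kernel $(-1)^kK_0\da$ and $b=\eta h$. Output a minimizer of $\hat F$ over $D$.
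\end{description}

Steps 1 and 2 form a single batch. The passive version of the procedure uses $v=w$ in Step 3. To control the expected regret we add a safeguard: if $\min_D\hat F>\min_\Omega\hat F+C_*Lh^{\beta-k}$, where $C_*$ is a large constant, we output a minimizer of $\hat F$ over $\Omega$ instead.

\begin{Theorem}[Regret upper bound]\label{th:upper}
Let $0\le m<d$. For every $\gamma>m$, the parameters of the two-batch procedure can be chosen so that
\[
\sup_{f\in\hold}\proba_f\big(\Delta_f(\hat z_T)>\psi_T(\gamma)\big)=o(1),\qquad
\sup_{f\in\hold}\Exp_f\,\Delta_f(\hat z_T)\le(1+o(1))\,\psi_T(\gamma).
\]
For every $\gamma>d$, the same holds for the passive version.
\end{Theorem}

The proof is in Appendix~\ref{app:upper}.

\section{Lower bound}\label{sec:lower}

\subsection{A Fano type inequality for sequential designs}

Let $\theta\in\real^N$ be unknown. In round $i$, the learner selects a vector $a_i$ from a set $\mathcal A\subset\real^N$, using the past and an independent randomization. It observes $Y_i=a_i^\top\theta+\xi_i$, where the $\xi_i$ are independent $\mathcal N(0,1)$ variables. We assume that the queries have energy at most $\rho$ and are spread over $M$ coordinates, in the following sense.

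\begin{description}
\item[Assumption 1] There is a finite set $\cW$ of vectors $w\in[0,1/M]^N$ with $\sum_jw_j\le1$ such that, for each $a\in\mathcal A$, some $w\in\cW$ satisfies $a_j^2\le\rho\,w_j$ for all $j$.
\end{description}

\begin{Theorem}[Fano type inequality]\label{th:fano}
Let Assumption 1 hold. Let $\theta=e_J+\tau G$, where $\tau>0$, $e_1,\dots,e_N$ is the canonical basis, $J$ is uniform on $\{1,\dots,N\}$, and $G\sim\mathcal N(0,I_N)$ is independent of $J$. Put $p=2+\log|\cW|$. If $0<\eta\le1$ and
\[
1<B\le\frac{\eta^2\tau^2M}{36\,p^4(5+\log_2T)^2},
\]
then every sequential strategy with $T$ queries and every estimator $\hat J$ satisfy
\[
\proba(\hat J=J)\le\frac1{\log B}\left((1+\eta)\frac{T\rho}{2N}+1\right)+\frac BN .
\]
\end{Theorem}

For passive designs, Fano's inequality gives the bound $(T\rho/(2N)+\log2)/\log N$. In our applications $B=M^{1-o(1)}$, so the effect of adaptivity is to replace $\log N$ by $\log M$.

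The background $\tau G$ cannot be dropped. Arrange $N=M^2$ coordinates in a square, and let the queries be the row sums and column sums multiplied by $\sqrt{\rho/M}$, with $\rho\le1$. If $\tau=0$, median elimination \cite{evendar} finds the row and then the column of $J$, with any fixed confidence, in $O(N/\rho)$ queries. So in tomography the usual family of single bumps on a known background does not yield the logarithm. The background limits what can be learned about any one linear combination of the coordinates, and this forces the learner to use many directions.

A spike in a Gaussian background was used in \cite{price} to bound the number of unrestricted adaptive measurements. Our argument is different. We show that the likelihood ratios obey a law of large numbers along every possible query, whatever the strategy. The proof is in Appendix~\ref{app:lower}.

\subsection{Lower bound for the regret}

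\begin{Theorem}[Regret lower bound]\label{th:lower}
Let $\gamma>0$. If $1\le m<d$, then, uniformly over sequential strategies,
\[
\inf_{f\in\hold}\proba_f\big(\Delta_f(\hat z_T)\le\psi_T(\gamma)\big)\le\frac\gamma m+o(1).
\]
For passive strategies and $0\le m<d$, the same holds with $\gamma/d$ in place of $\gamma/m$.
\end{Theorem}

Let $T^{\rm seq}(\varepsilon,\delta)$ be the least $T$ for which some sequential strategy satisfies $\proba_f(\Delta_f(\hat z_T)>\varepsilon)\le\delta$ for all $f\in\hold$. Define $T^{\rm pas}(\varepsilon,\delta)$ in the same way with passive strategies, and set
\[
T_1(\varepsilon)=\frac{2\sigma^2}{(\beta-k)\,\cI L^2}\Big(\frac L\varepsilon\Big)^{\kappa/(\beta-k)}\log\frac1\varepsilon .
\]

\begin{Corollary}[Exact gain from sequential designs]\label{cor}
Let $0\le m<d$ and $0<\delta<1$. As $\varepsilon\to0$, all limit points of $T^{\rm seq}(\varepsilon,\delta)/T_1(\varepsilon)$ lie in $[(1-\delta)m,m]$, and all limit points of $T^{\rm pas}(\varepsilon,\delta)/T_1(\varepsilon)$ lie in $[(1-\delta)d,d]$. In particular,
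\[
\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \left|\frac{T^{\rm seq}(\varepsilon,\delta)}{T^{\rm pas}(\varepsilon,\delta)}-\frac md\right|=0 .
\]
If $m\ge1$, then, as $T\to\infty$,
\[
R_T^S\asymp\Big(\frac{\log T}T\Big)^{\frac{\beta-k}{2\beta+d+m}},\qquad
R_T^*\asymp T^{\frac{\beta+d+m+k}{2\beta+d+m}}\,(\log T)^{\frac{\beta-k}{2\beta+d+m}} .
\]
\end{Corollary}

\begin{proof}
The solution of $\psi_T(\gamma)=\varepsilon$ is equivalent to $\gamma T_1(\varepsilon)$, so the claims on the sample sizes follow from Theorems~\ref{th:upper} and~\ref{th:lower}. The same theorems give the order of $R_T^S$. Returning $\hat z_i$ for a uniformly random $i\le T$ shows that $R_T^*\ge TR_T^S$. For the upper bound on $R_T^*$, query i.i.d.\ planes from $w$ and recompute the passive estimator at the times $2^j$.
\end{proof}

The exact constants concern the regime of high confidence. For the expected regret, our upper and lower bounds differ by a constant factor, and we do not determine the exact one.

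The lower bound on the rate does not depend on the flatness of the planes. The following statement covers, for example, smoothly weighted integrals over a smooth compact family of curves or surfaces.

\begin{Theorem}[General measurements]\label{th:general}
Let $m\in(0,d]$ be a real number. Let $(\mu_t)$ be a family of signed measures on $\Omega$, indexed by a bounded subset of a Euclidean space. Assume that $|\mu_t|$ gives mass at most $Cr^m$ to every ball of radius $r$, and that $|\int g\,d\mu_t-\int g\,d\mu_{t'}|\le C\|t-t'\|\,\|\nabla g\|_\infty$ for all smooth $g$ supported in $\Omega$. If the learner chooses $t_i$ sequentially and observes $Y_i=\int f\,d\mu_{t_i}+\xi_i$, then for all large $T$
\[
R_T^S\ge c\,(\log(T)/T)^{(\beta-k)/(2\beta+d+m)} .
\]
\end{Theorem}

Theorems~\ref{th:lower} and~\ref{th:general} are proved in Appendix~\ref{app:lower}.

\appendix

\section{Proof of the upper bound (Theorem~\ref{th:upper})}\label{app:upper}

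\begin{Lemma}\label{lem:noise}
In \eqref{estim}, let $K$ and $\omega$ be fixed, $|g|\le C$, $v\ge c$ on $\cX$, $n\asymp T$ and $b\asymp h_T(1)$. Put
\[
\zeta(x)=\sqrt{nb^{d+m}}\,\big(\hat S(x)-S(x)\big),\qquad
V(x)=\big(\sigma^2+\|\Rad g\|_\infty^2\big)\int\frac{W_K(P)^2\,\ind{x+bP\in\cX}}{v(x+bP)}\,dP .
\]
\begin{itemize}
\item[(i)] Uniformly in $x\in\Omega$ and $0<t\le\log T$, we have $\proba(|\zeta(x)|\ge t)\le2\exp\big(-t^2/(2V(x)+o(1))\big)$.
\item[(ii)] With probability $1-O(1/T)$, we have $\sup_\Omega(|\zeta|+b\|\nabla\zeta\|)\le C\sqrt{\log T}$.
\end{itemize}
\end{Lemma}

\begin{proof}
The variable $\zeta(x)$ is the centered sum of the i.i.d.\ terms
\[
X_i=(nb^{d-m})^{-1/2}\,Y_i\,\ind{P_i\in\cX}\,W_K((P_i-x)/b)/v(P_i).
\]
A change of variables gives $\sum_i\Exp X_i^2\le V(x)$. Given $P_i$, the variable $Y_i$ is Gaussian with bounded mean, and $W_K/v$ is bounded on $\cX$. Hence $\Exp|X_i|^l\le\frac{l!}2H^{l-2}\,\Exp X_i^2$ for $l\ge3$, with $H=C(nb^{d-m})^{-1/2}\le T^{-c}$. Bernstein's inequality gives (i).

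The derivatives of $\zeta$ have the same form as $\zeta$, with $K$ replaced by its derivatives and a factor $-1/b$ for each differentiation. Apply (i) to $\zeta$ and $b\nabla\zeta$ on a grid of mesh $T^{-C}$, and take a union bound. The second derivatives of $\zeta$ are at most a fixed power of $T$ times $1+\max_i|Y_i|$, so the bound extends from a fine enough grid to $\Omega$.
\end{proof}

On the event in (ii), $\zeta$ varies by at most $1$ on each cell when $T$ is large.

\medskip
{\it Choice of the parameters.} Let $\gamma_0$ denote the number $\gamma$ in the statement. Choose $\gamma_0>\gamma>\gamma_1>\gamma_2$, with $\gamma_2>m$ in the sequential case and $\gamma_2>d$ in the passive case. Put $h=h_T(\gamma)$, $\psi=\psi_T(\gamma)$ and $Q=\lceil h^{\gamma_2-d}\rceil$. In the passive case $Q=1$. We take $\eta$ small in terms of these numbers.

\medskip
{\it The pilot.} By Lemma~\ref{lem:noise}(ii), with probability $1-o(1)$ we have $\|\tilde f-f\|_\infty\le Ch^{\min(\beta,1)}$. We condition on such a pilot. The error in Step 2 is that of \eqref{estim} with $g=f-\tilde f$. By \eqref{filter}, the uniform continuity of $w$ and the choice of the regions, $V(x)\le\sigma^2(1+\eta)+o(1)$ uniformly in $x$.

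\medskip
{\it The screening.} Let $x^*\in\Omega$ minimize $f\da$. Since $f\da$ vanishes on the boundary of $\Omega$ and outside it, $x^*$ is also a minimizer over $\real^d$. We work in a region containing $x^*$. Call a cell \emph{bad} if $\Delta_f>\psi$ at every point of $\Omega$ within distance $Rh$ of it. By projection onto $\Omega$, the same then holds at every point of $\real^d$ within that distance.

Put $g_x(z)=f(x+hz)/(Lh^\beta)$. If $x$ lies in a bad cell, the pair $(g_x,g_{x^*})$ is $R$-separated. For $S(x)=\int K(z)f(x+hz)dz$ and $n=(1-2\eta)T$, Proposition~\ref{prop:kernel} and \eqref{snr} give
\[
\sqrt{nh^{d+m}}\,\big(S(x)-S(x^*)\big)\ge\sqrt{nL^2h^\kappa I}\ge t_T:=\sigma\sqrt{2(1-4\eta)\gamma\log(1/h)} .
\]
With probability $1-o(1)$, we have $\zeta(x^*)\le(\log T)^{1/4}$, and $\zeta$ varies by at most $1$ on each cell. On this event, a bad cell can score as low as the cell of $x^*$ only if
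\[
\zeta\le-t_T+(\log T)^{1/4}+1\quad\text{at its center.}
\]
For small $\eta$, Lemma~\ref{lem:noise}(i) bounds the probability of this inequality by $h^{\gamma_1}$. The expected number of centers at which it holds is thus at most $Ch^{\gamma_1-d}(\log T)^d=o(Q)$. By Markov's inequality, with probability $1-o(1)$, fewer than $Q$ bad cells score as low as the cell of $x^*$. That cell is not bad, so some retained cell is not bad, and
\begin{equation}\label{good}
\min_D\Delta_f\le\psi .
\end{equation}

\medskip
{\it The refinement.} We condition on the first two steps and now write $\zeta$ and $V$ for the quantities of Step 3. The mean of $\hat F(x)$ is $\int K_0(z)f\da(x+bz)dz$. By Taylor's formula and \eqref{rate},
\begin{equation}\label{final}
|\hat F(x)-f\da(x)|\le C_0\,\eta^{\beta-k}\psi+C\psi\,|\zeta(x)|/\sqrt{\log T},
\end{equation}
where $C_0$ does not depend on $\eta$. We claim that $\sup_D|\zeta|/\sqrt{\log T}\to0$ in probability. By Lemma~\ref{lem:noise}(ii), it suffices to consider one point of $D$ in each cell that meets $D$.

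In the passive case there are $O((\log T)^d)$ such points and $V\le C$, so the claim follows from Lemma~\ref{lem:noise}(i). In the sequential case, let $x\in D$ and let $P$ pass within $\frac12\log T$ of the origin. Then $x+bP$ passes within $h\log T$ of the center of a retained cell, so
\[
v(x+bP)\ge\frac{c}{Q\,(h\log T)^{d-m}}\longrightarrow\infty ,
\]
because $\gamma_2>m$ and $d>m$. The other planes $P$ contribute $o(1)$ to $V(x)$, since $W_K$ is square integrable and $v\ge w/2$. Hence $\sup_DV=o(1)$. The claim follows from Lemma~\ref{lem:noise}(i) and a union bound over polynomially many points.

By \eqref{good} and \eqref{final}, with probability $1-o(1)$ the minimizer of $\hat F$ over $D$ has regret at most $(1+3C_0\eta^{\beta-k})\psi$. This is at most $\psi_T(\gamma_0)$ for small $\eta$.

Finally, \eqref{final} and Lemma~\ref{lem:noise}(ii) give $\sup_\Omega|\hat F-f\da|\le C_1\psi$ with probability $1-O(1/T)$. Take $C_*=2C_1+1$. On this event the regret is at most $(C_*+2C_1)\psi$, and the safeguard does not act if \eqref{good} holds. The regret is always bounded and $1/T=o(\psi)$, so both statements of the theorem follow. \hfill$\square$

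\section{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

We use a smooth function $\Theta$, supported in the unit ball, such that
\begin{equation}\label{theta}
\Theta(z)=z^\alpha/\alpha!\ \text{ near the origin},\qquad \Theta\da\le1\ \text{ on }\real^d .
\end{equation}
To construct it, take a smooth function on $\real$ with small support, equal to $1$ near $0$ and bounded by $1$ in absolute value, whose moments of order less than $k$ vanish on each half-line. A narrow plateau plus a small correction away from $0$ has these properties. Integrate it $\alpha_i$ times from $0$ in the variable $z_i$, and multiply over $i$.

\medskip
{\it The constant $\cI$ is positive and finite.} For large $r$, the pair $g_0=0$, $g_1=-r^k\Theta(\cdot/r)$ shows that $\cD$ is not empty, so $\cI<\infty$. Every $\phi\in\cD$ has $\phi\da(0)\ge1$ and $[\phi]\le2$. Smoothing $\phi\da$ with $K_0$ at a small fixed bandwidth gives one $K\in C_c^\infty$ with $\int K\phi\ge1/2$ on $\cD$. Hence $\int q_\phi\,dE\ge c$ on $\cD$. The sum in Definition~\ref{def:I} therefore has integral at least $c$ over $\cX$, and $\cI>0$.

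\medskip
The pairs in Proposition~\ref{prop:kernel} are not compactly supported, so we need to cut them off at almost no cost. Let $\chi:\real^d\to[0,1]$ be smooth and radial, equal to $1$ for $\|z\|\le1$ and to $0$ for $\|z\|\ge2$. Set
\[
\chi_n(z)=\frac1n\sum_{j=n+1}^{2n}\chi(z/4^j),\qquad\text{so that}\qquad|\chi_n^{(s)}(z)|\le\frac Cn\langle z\rangle^{-|s|}\quad\text{for }1\le|s|\le\ell+1 .
\]
We will also use the following fact: if $\|\nabla u(z)\|\le A\langle z\rangle^{\beta-\ell-1}$ for all $z$, then integration along a segment gives
\begin{equation}\label{segment}
|u(z)-u(z')|\le CA\|z-z'\|^{\beta-\ell}.
\end{equation}

\begin{Lemma}\label{lem:cut}
(i) If $|(g_0-g_1)^{(s)}(z)|\le A\langle z\rangle^{\beta-|s|}$ for all $z$ and $|s|\le\ell$, then
\[
[(1-\chi_n)g_0+\chi_ng_1]\le\max([g_0],[g_1])+CA/n .
\]
(ii) If $\phi\in\dot H^{-m/2}$, then $\chi_n\phi\to\phi$ in that space.
\end{Lemma}

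\begin{proof}
(i) For $|s|=\ell$, the derivative of order $s$ equals $(1-\chi_n)g_0^{(s)}+\chi_ng_1^{(s)}+u$, where $u$ collects the terms in which $\chi_n$ is differentiated. We have $\|\nabla u(z)\|\le CAn^{-1}\langle z\rangle^{\beta-\ell-1}$, so \eqref{segment} applies to $u$. For $\|z\|\le\|z'\|$, the increment of the remaining part is at most
\[
\max([g_0],[g_1])\|z-z'\|^{\beta-\ell}+|\chi_n(z')-\chi_n(z)|\,A\langle z\rangle^{\beta-\ell}.
\]
To conclude, note that $|\chi_n(z')-\chi_n(z)|\le Cn^{-1}\log(\langle z'\rangle/\langle z\rangle)\le Cn^{-1}(\|z-z'\|/\langle z\rangle)^{\beta-\ell}$.

(ii) Multiplication by $\chi$ is bounded on $\dot H^{m/2}$. Indeed, the high frequency part of an element of this space lies in $H^{m/2}$, and its low frequency part is bounded together with each of its derivatives because $m<d$. By duality and scaling, the multiplications by $\chi(\cdot/4^j)$, and hence by $\chi_n$, are uniformly bounded on $\dot H^{-m/2}$. The convergence is clear on the dense subspace $C_c^\infty$.
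\end{proof}

\begin{Lemma}\label{lem:local}
Let $\eta>0$ be small. Suppose that $[g_0],[g_1]\le1+\eta$, that $\phi=g_0-g_1$ has compact support, and that
\[
g_0\da(z)\ge g_1\da(0)+1-\eta\langle z\rangle^{\beta-k}\qquad\text{for all }z .
\]
Then there is $\phi'\in\cD$ such that $q_\phi(E)\ge(1-C\eta)\,q_{\phi'}(E)$ for all $E$.
\end{Lemma}

\begin{proof}
After adding a multiple of $z^\alpha$ to both functions, we may assume that $g_1\da(0)=-1$. Take $n$ large, depending on $g_0$ and $g_1$. Then $\chi_n\phi=\phi$. By Lemma~\ref{lem:cut}(i) applied to the pairs $(0,g_i)$, and by the Leibniz rule,
\[
[\chi_ng_i]\le1+2\eta,\qquad(\chi_ng_0)\da(z)\ge-2\eta\langle z\rangle^{\beta-k}\,\ind{\|z\|\le2\cdot4^{2n}} .
\]
Let $H(z)=-\sum_{j=0}^{2n}4^{j\beta}\Theta(z/4^j)$. The derivatives of order $\ell+1$ of the $j$th term are supported in $\{c4^j\le\|z\|\le4^j\}$. So \eqref{segment} gives $[H]\le C$, uniformly in $n$. By \eqref{theta},
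\[
H\da(z)-H\da(0)\ge\sum_{j=0}^{2n}4^{j(\beta-k)}\ind{\|z\|\ge4^j}.
\]
Thus $\langle z\rangle^{\beta-k}\le C_2(1+H\da(z)-H\da(0))$ for $\|z\|\le2\cdot4^{2n}$, with $C_2$ independent of $n$.

The functions $\bar g_i=\chi_ng_i+2C_2\eta H$ are compactly supported and have difference $\phi$. They satisfy $[\bar g_i]\le1+C\eta$ and $\min\bar g_0\da-\bar g_1\da(0)\ge1-2C_2\eta$. Replacing $\bar g_i$ by $a\bar g_i(\cdot/b)$ multiplies the seminorm by $ab^{-\beta}$, the gap by $ab^{-k}$, and $q_\phi$ by $a^2b^{d+m}$. Since $\beta>k$, suitable $a,b=1+O(\eta)$ give an element of $\cD$.
\end{proof}

{\it Construction of the design.} The sums in Definition~\ref{def:I} form a convex subset of $C(\cX)$. It is disjoint from the open convex set $\{u:\max u<\cI\}$. By the Hahn--Banach theorem, there is a probability measure $\nu$ on $\cX$ such that
\begin{equation}\label{nu}
\int q_\phi(E)\,\Rad\pi(P)\,\nu(dP)\ge\cI
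\end{equation}
for all $\phi\in\cD$ and all continuous probability densities $\pi$ with compact support in the interior of $\Omega$.

We now smooth $\nu$. Fix a small $\eta$, and place the origin at the center of $\Omega$. Let $P\sim\nu$, a rotation $O$ and a vector $Z$ be independent. We require $O$ and $Z$ to have continuous densities supported in small neighborhoods of the identity and of zero. The neighborhoods depend only on $\eta$ and are specified below. The plane $(1+\eta)O(P+Z)$ has a continuous density $w_1$, since its law is a dilation of the convolution of $\nu$ with a continuous density on the group of rigid motions. Put $w=(1-\eta)w_1+\eta w_0$, where $w_0$ is a fixed continuous, compactly supported density that is positive on $\cX$.

Fix $x\in\Omega$ and let $\omega(E)=w(E+x)$. Given $O$, let $\pi_O$ be the density of $O^{-1}x/(1+\eta)-Z$. If the neighborhoods are small enough, $\pi_O$ is supported in the interior of $\Omega$. Given $O$ and $P=E+y$, the random plane has direction $OE$. The density of its offset, evaluated at the plane through $x$, is $(1+\eta)^{m-d}\Rad\pi_O(P)$. Since $q_\phi(OE)=q_{\phi\circ O}(E)$, every continuous compactly supported $\phi$ satisfies
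\begin{equation}\label{omega}
\|\phi\|_\omega^2\ge(1-C\eta)\,\Exp_O\int q_{\phi\circ O}(E)\,\Rad\pi_O(P)\,\nu(dP).
\end{equation}
We also have $\omega\ge c\eta$, whatever the neighborhoods.

\medskip
{\it Existence of the kernel.} Suppose that no $R$ and $K$ have the required property at $x$. Let $K_1,K_2,\dots$ be a dense sequence in $C_c^\infty(\real^d)$. For an integer $R$, let $V_R$ be the span of $K_1,\dots,K_R$, equipped with the Euclidean norm $\|\cdot\|_{\omega,*}$. The differences of $R$-separated pairs define a convex set of linear forms on $V_R$. If its distance from zero were at least $\sqrt I$, the nearest point of its closure would provide a suitable $K$. Hence there is an $R$-separated pair whose difference $\phi_R$ satisfies
\begin{equation}\label{weak}
\Big|\int K\phi_R\Big|\le\sqrt I\,\|K\|_{\omega,*}\qquad\text{for all }K\in V_R .
\end{equation}
We have $[\phi_R]\le2$, and a polynomial of degree at most $\ell$ is determined by its integrals against finitely many $K_i$. So \eqref{weak} bounds the Taylor polynomial of $\phi_R$ at zero, and for large $R$
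\[
|\phi_R^{(s)}(z)|\le A\langle z\rangle^{\beta-|s|},\qquad|s|\le\ell .
\]
As $\omega\ge c\eta$, the constant $A$ depends on $\eta$, but not on $x$ or on the neighborhoods.

By the Arzel\`a--Ascoli theorem, a subsequence of $\phi_R$ converges locally uniformly to some $\phi$. By \eqref{weak} and duality, $\phi\in\dot H^{-m/2}$ and $\|\phi\|_\omega^2\le I$. For fixed $n$, we have $\|\chi_n(\phi_R-\phi)\|_\omega\to0$ along the subsequence. Using Lemma~\ref{lem:cut}, we choose first $n$ and then $R$ so large that the corresponding pair $(g_0,g_1)$ and the function $\tilde\phi=\chi_n\phi_R$ satisfy
\begin{equation}\label{contra}
\|\tilde\phi\|_\omega^2\le I+\eta,\qquad[g_0-\tilde\phi]\le1+\eta/2,\qquad R^{k-\beta}\le\eta/2 .
\end{equation}

Let $\mathsf p$ be the Taylor polynomial of degree $\ell$ of $g_0$ at zero. For a rotation $O$ at distance at most $\epsilon$ from the identity, put
\[
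\tilde g_0=\mathsf p+(g_0-\mathsf p)\circ O,\qquad\tilde g_1=\tilde g_0-\tilde\phi\circ O .
\]
The chain rule and the bounds $|(g_0-\mathsf p)^{(s)}(z)|\le C\|z\|^{\beta-|s|}$ give
\[
[\tilde g_i]\le(1+C\epsilon)(1+\eta/2),\qquad
|\tilde g_0\da(z)-g_0\da(z)|\le C\epsilon^{\beta-\ell}\|z\|^{\beta-k},\qquad
|\tilde g_1\da(0)-g_1\da(0)|\le CA\epsilon .
\]
Moreover, $\ind{\|z\|\le R}\ge1-(\|z\|/R)^{\beta-k}$. Thus $(\tilde g_0,\tilde g_1)$ satisfies the assumptions of Lemma~\ref{lem:local} when $\epsilon$ is small enough in terms of $\eta$ and $A$. This is our choice of the neighborhood for $O$. Lemma~\ref{lem:local}, \eqref{nu} and \eqref{omega} now yield $\|\tilde\phi\|_\omega^2\ge(1-C\eta)\cI$. For $\eta$ small in terms of $\cI-I$, this contradicts \eqref{contra}. \hfill$\square$

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{th:fano}}

Let $\proba_j$ be the law of the data when $\theta=e_j+\tau G$, and let $\proba_0$ be their law when $\theta=\tau G$. We write $\|\cdot\|_{L^p}$ for the norm in $L^p(\proba_0)$. We use Burkholder's inequalities \cite{burkholder}: for $p\ge2$ and a martingale with values in a Hilbert space, in discrete or continuous time, the $L^p$ norms of its terminal value and of its square function are within a factor $p-1$ of each other.

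\medskip
{\it Likelihood ratios.} Put $A_i=\sum_{l\le i}a_la_l^\top$ and $\Sigma_i=(\tau^{-2}I_N+A_i)^{-1}$. After $i$ observations, the posterior law of $\theta$ is Gaussian with covariance $\Sigma_i$. Its mean is $\mu_i=\Sigma_i\sum_{l\le i}a_lY_l$ under $\proba_0$, and $\mu_i+\tau^{-2}\Sigma_ie_j$ under $\proba_j$. Define
\[
s_i^2=1+a_i^\top\Sigma_{i-1}a_i,\qquad
\varepsilon_i=\frac{Y_i-a_i^\top\mu_{i-1}}{s_i},\qquad
v_i=\frac{\Sigma_{i-1}a_i}{\tau^2s_i}.
\]
Given the past, $\varepsilon_i$ has law $\mathcal N(0,1)$ under $\proba_0$ and $\mathcal N(v_{ij},1)$ under $\proba_j$. The Sherman--Morrison formula gives $v_iv_i^\top=\tau^{-4}(\Sigma_{i-1}-\Sigma_i)$. Summing, we get $\sum_{l\le i}v_lv_l^\top=A_i(I_N+\tau^2A_i)^{-1}$, and hence
\begin{equation}\label{two}
\sum_{l\le i}v_lv_l^\top\preceq A_i,\qquad\sum_{l\le i}v_lv_l^\top\preceq\tau^{-2}I_N .
\end{equation}
The second inequality is the only place where the background is used.

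To avoid overshoots, we join the partial sums of the $\varepsilon_i$ by independent Brownian bridges and call the resulting process $W$. Put $v(t)=v_i$ for $t\in(i-1,i]$, and $v(t)=0$ for $t>T$. In the filtration generated by $W$ and the randomization, $W$ is a Brownian motion under $\proba_0$ and has drift $v_j(t)$ under $\proba_j$. From now on, $v_j(t)$ denotes the $j$th coordinate of $v(t)$. The likelihood ratio at time $t$ is
\[
\Lambda_j(t)=\exp\Big(\int_0^tv_j(s)\,dW(s)-\frac12\int_0^tv_j(s)^2ds\Big).
\]
Let $S_j\in(0,\infty]$ be the first time at which $\Lambda_j$ equals $B$.

\medskip
{\it A law of large numbers along every query.} We claim that, for every $t$,
\begin{equation}\label{lln}
\Exp_0\Big[\max_{w\in\cW}\sum_jw_j\Lambda_j(t\wedge S_j)\Big]\le1+\eta .
\end{equation}
Fix $w\in\cW$ and set
\[
U_j(t)=w_j\Lambda_j(t\wedge S_j),\qquad u_j(t)=U_j(t)\ind{t<S_j},\qquad Z(t)=\sum_jU_j(t).
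\]
Under $\proba_0$, both $U$ and $Z$ are bounded martingales, with $Z(0)\le1$ and $dZ=u(t)^\top v(t)\,dW$. Let $\delta=\|Z(T)-Z(0)\|_{L^p}$. Since $0\le U_j\le B/M$, we have $\|U\|^2\le(B/M)Z$, and so
\begin{equation}\label{U}
\|u(0)\|\le\sqrt{B/M},\qquad\big\|\,\|U(T)\|\,\big\|_{L^p}\le\sqrt{(1+\delta)B/M}.
\end{equation}

If $u$ were constant in time, \eqref{two} would bound the quadratic variation $\int(u^\top v)^2dt$ by $\tau^{-2}\|u\|^2$. However, the learner may align $v(t)$ with the current value $u(t)$. We control this by a pathwise dyadic decomposition, as in the Rademacher--Menshov inequality.

Let $n=\lceil\log_2T\rceil$. For $l\ge0$, divide $[0,2^n)$ into intervals of length $2^{n-l}$, and let $t_l$ be the left end of the interval containing $t$. Let $Q_l^2$ be the sum of the squared norms of the increments of $u$ over these intervals. For all but finitely many $t$,
\[
u(t)=u(0)+\sum_{l\ge1}\big(u(t_l)-u(t_{l-1})\big).
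\]
On the left half of an interval of level $l-1$, the $l$th term vanishes. On the right half it is constant, and equal to the increment of $u$ over the left half. By \eqref{two}, and because $v$ is constant between integers, the integral of $vv^\top$ over an interval of level $l$ is at most $\tau^{-2}\min(1,2^{n-l})I_N$. Minkowski's inequality therefore gives
\begin{equation}\label{chain}
\Big(\int(u^\top v)^2dt\Big)^{1/2}\le\frac1\tau\Big(\|u(0)\|+\sum_{l\ge1}\min(1,2^{(n-l)/2})\,Q_l\Big).
\end{equation}
Each coordinate of $U-u$ either stays at zero or makes a single jump, of size $U_j(T)$. Hence $Q_l$ is at most $\|U(T)\|$ plus the square function of the martingale $U$ sampled at level $l$. By Burkholder's inequality and \eqref{U}, $\|Q_l\|_{L^p}\le p\sqrt{(1+\delta)B/M}$.

We insert this in \eqref{chain} and apply Burkholder's inequality to $Z-Z(0)$. With the assumption on $B$, this yields
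\[
\delta\le\frac{p^2(n+4)}{\tau}\sqrt{\frac{(1+\delta)B}M}\le\frac\eta6\sqrt{1+\delta}.
\]
Thus $\delta\le\eta/5$. The left side of \eqref{lln} is then at most $1+|\cW|^{1/p}\eta/5\le1+e\eta/5$, which proves the claim.

\medskip
{\it Conclusion.} The variable $a_{ij}^2\ind{S_j>i-1}$ is known at time $i-1$. A change of measure, Assumption 1 and \eqref{lln} give the valid form of \eqref{step}:
\begin{equation}\label{repaired}
\sum_j\Exp_j\big[a_{ij}^2\ind{S_j>i-1}\big]=\Exp_0\Big[\sum_ja_{ij}^2\Lambda_j(i-1)\ind{S_j>i-1}\Big]\le(1+\eta)\rho .
\end{equation}
By the first inequality in \eqref{two},
\[
\Exp_j\log\Lambda_j(T\wedge S_j)=\frac12\,\Exp_j\int_0^{T\wedge S_j}v_j(s)^2ds\le\frac12\sum_{i=1}^T\Exp_j\big[a_{ij}^2\ind{S_j>i-1}\big].
\]
The negative part of $\log\Lambda_j$ is at most $1/\Lambda_j$, which has mean one under $\proba_j$. So the left side is at least $\proba_j(S_j\le T)\log B-1$. Averaging over $j$ and using \eqref{repaired}, we obtain
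\[
\frac1N\sum_j\proba_j(S_j\le T)\le\frac1{\log B}\Big((1+\eta)\frac{T\rho}{2N}+1\Big).
\]
Finally, $\sum_j\proba_j(\hat J=j,\ S_j>T)\le B\sum_j\proba_0(\hat J=j)\le B$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:lower}}

Fix a small $\eta>0$, and a family $(\phi_i,\pi_i)$ for which the maximum in Definition~\ref{def:I} is at most $\cI+\eta$. Write $\phi_i=g_{0,i}-g_{1,i}$.

\paragraph{Construction of the family of functions}
We first bring all the pairs to a common level. Let $c_i=-\min g_{0,i}\da\ge0$ and $c_*=\max_ic_i$. Subtract $(c_*-c_i)r^k\Theta(\cdot/r)$ from both functions of the $i$th pair, with $\Theta$ as in \eqref{theta} and $r$ large. This leaves $\phi_i$ unchanged and ensures that
\[
[g_{0,i}],[g_{1,i}]\le1+\eta,\qquad g_{0,i}\da\ge-c_*\ \text{ on }\real^d,\qquad g_{1,i}\da(0)\le-c_*-1 .
\]
Let $R$ be such that all these functions are supported in the ball of radius $R$ around the origin.

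Put $h=h_T(\gamma)$ and $L'=L/(1+2\eta)$. Choose $b=(1+C\eta)h$ so that $(1-\eta)L'b^{\beta-k}>\psi_T(\gamma)$. Draw $N_0=\lceil h^{\eta-d}\rceil$ independent sites $x_j$ with types $i(j)$, where $(x_j,i(j))$ has density $(x,i)\mapsto\pi_i(x)$. Define
\[
r_j(P)=\Rad\phi_{i(j)}\big((P-x_j)/b\big).
\]
These functions are bounded by a constant. By a change of variables and the uniform continuity of $\Rad\pi_i$, uniformly in $P=E+y\in\cX$,
\begin{equation}\label{mean}
\Exp\,r_j(P)^2=b^{d-m}\Big(\sum_iq_{\phi_i}(E)\Rad\pi_i(P)+o(1)\Big)\le(\cI+2\eta)\,b^{d-m}.
\end{equation}
Delete every site that has another site within distance $R'b$, where $R'>2R$ is a large constant. Each site is deleted with probability $O(h^\eta)$. So with probability $1-o(1)$ there remain $N\ge(1-\eta)N_0$ sites, which we relabel $1,\dots,N$. For $\theta\in\real^N$, let
\[
f_\theta(x)=L'b^\beta\sum_{j=1}^N\big(g_{0,i(j)}-\theta_j\phi_{i(j)}\big)\Big(\frac{x-x_j}b\Big).
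\]

Take $\theta=e_J+\tau G$ as in Theorem~\ref{th:fano}, with $0\le\tau\le1/\log T$. With probability $1-o(1)$, we have $\tau\|G\|_\infty\le(\log T)^{-1/4}$. On this event and for large $T$, each summand of $f_\theta$ is supported in $\Omega$ and has seminorm at most $L$. Since $R'$ is large, the H\"older inequality also holds for points in different supports, so $f_\theta\in\hold$. Moreover, $f_\theta\da(x_J)\le-L'b^{\beta-k}(c_*+1-o(1))$, whereas $f_\theta\da\ge-L'b^{\beta-k}(c_*+o(1))$ outside the ball of radius $Rb$ around $x_J$. A point with regret at most $\psi_T(\gamma)$ must therefore lie in that ball. If $\hat J$ is the index of the site nearest to $\hat z_T$, then
\begin{equation}\label{reduce}
\inf_{f\in\hold}\proba_f\big(\Delta_f(\hat z_T)\le\psi_T(\gamma)\big)\le\proba(\hat J=J)+o(1).
\end{equation}
After subtracting the known term and dividing by $\sigma$, a query $P$ becomes a linear measurement of $\theta$ with coefficients $a_j(P)=-\sigma^{-1}L'b^{\beta+m}r_j(P)$. Put
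\[
\bar\rho=(\cI+4\eta)N_0b^{d-m},\qquad\rho=\sigma^{-2}L'^2b^{2\beta+2m}\bar\rho .
\]
By \eqref{snr}, for large $T$,
\begin{equation}\label{budget}
\frac{T\rho}{2N}\le(1+C\eta)\,\gamma\log(1/h).
\end{equation}

\paragraph{Sequential designs}
Let $m\ge1$ and $\tau=1/\log T$. Then $\bar\rho\asymp h^{\eta-m}$ grows as a power of $T$. The functions $r_j^2$ are H\"older continuous on $\cX$, with constants bounded by a power of $T$. So there is a deterministic net of at most $T^C$ planes such that, for each $P\in\cX$, some $P'$ in the net satisfies $\max_j|r_j(P)^2-r_j(P')^2|\le h^{d+1}$. By \eqref{mean} and Bernstein's inequality, with probability $1-o(1)$,
\[
\sum_jr_j(P')^2\le(\cI+3\eta)N_0b^{d-m}\qquad\text{for all $P'$ in the net.}
\]
Fix sites for which this holds and $N\ge(1-\eta)N_0$. The vectors with coordinates $(r_j(P')^2+h^{d+1})/\bar\rho$ then satisfy Assumption 1, with $M\asymp h^{\eta-m}$ and $\log|\cW|\le C\log T$.

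For large $T$, Theorem~\ref{th:fano} applies with $B=h^{2\eta-m}$, and $B/N=o(1)$. Together with \eqref{budget}, it gives
\[
\proba(\hat J=J)\le\frac{(1+C\eta)\gamma}{m-2\eta}+o(1).
\]
We conclude by \eqref{reduce}, letting $\eta\to0$.

\paragraph{Passive designs}
Let $\tau=0$, and keep the sites random and independent of the design. Given the sites and the design, Fano's inequality (see, e.g., \cite{tsybakov}) shows that
\[
\proba(\hat J=J)\le\frac1{\log N}\Big(\frac1{2N}\sum_{i=1}^T\|a(P_i)\|^2+\log2\Big).
\]
By \eqref{mean}, $\Exp\|a(P_i)\|^2\le\rho$. We average over the event $N\ge(1-\eta)N_0$ and use \eqref{budget} to get $\proba(\hat J=J)\le(1+C\eta)\gamma/(d-\eta)+o(1)$. Again we conclude by \eqref{reduce}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:general}}

Use the preceding construction with the single smooth pair $g_0=0$, $g_1=-r^k\Theta(\cdot/r)$, where $r$ is large. Take $\tau=1/\log T$ and $b=(c_0\log(T)/T)^{1/\kappa}$. Let the sites be $N\asymp b^{-d}$ points of a lattice of mesh $R'b$ in $[1/4,3/4]^d$.

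If $\mathcal B_j$ is the ball of radius $Rb$ around $x_j$, then $|a_j(t)|\le Cb^\beta|\mu_t|(\mathcal B_j)$. The balls are disjoint and $|\mu_t|(\Omega)\le C$, so
\[
\max_ja_j(t)^2\le Cb^{2\beta+2m},\qquad\sum_ja_j(t)^2\le Cb^{2\beta+m}.
\]
The functions $a_j$ are Lipschitz in $t$, with constants bounded by a power of $T$. A net of parameters therefore gives Assumption 1 with $\rho=Cb^{2\beta+m}$, $M\asymp b^{-m}$ and $\log|\cW|\le C\log T$.

We have $T\rho/N\le Cc_0\log T$, with $C$ independent of $c_0$. For small $c_0$ and large $T$, Theorem~\ref{th:fano} with $B=b^{-m/2}$ gives $\proba(\hat J=J)\le1/2$. As in \eqref{reduce}, there is then an $f\in\hold$ for which the regret exceeds $cb^{\beta-k}$ with probability at least $1/3$. \hfill$\square$

\end{document}
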